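# Estimating Optimal Transformations Without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

The ACE algorithm of Breiman and Friedman seeks functions that minimize $e^2=\operatorname{var}[\theta(Y)-\sum_{j=1}^p\phi_j(X_j)]/\operatorname{var}\theta(Y)$. We study when this can be done from $N$ independent observations if nothing is assumed about how the variables are related. With $p\ge2$ predictors and a twice-applied running mean of span $M$, ACE iterated to convergence from a random start is consistent for every distribution if and only if $M/N\to0$ and $\liminf M/\sqrt N>0$. Consistency refers to the value of the criterion, since minimizers need not exist. For categorical predictors with $K$ levels and a response with $L\le K$ equally likely levels, we bound the worst-case sample size that the best procedure needs to come within a small fixed distance of the optimum. It is $O(LK)$ for one predictor, of exact order $LK^3$ for two, and exponential in $K$ for three or more. For a uniform response and predictors in the unit cube, histogram smooths tolerate about $N^{1/4}$ bins with two predictors and about $\log N$ bins with more. With two or more predictors, regression splines fail for some distribution however slowly the number of knots grows.

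KEY WORDS: ACE; Additive model; Backfitting; Maximal correlation; Universal consistency.

## 1. INTRODUCTION

An analyst who transforms the variables of a regression does not know the form of their relationship, and seldom knows more about their joint distribution. A method for choosing transformations is therefore most useful if it can be trusted whatever that distribution may be.

Let $Y$ be a nonconstant real response and $X_1,\dots,X_p$ real predictors. For square-integrable functions with $\theta(Y)$ nonconstant, put

$$e^2(\theta,\phi)=\frac{\operatorname{var}\left[\theta(Y)-\sum_{j=1}^p\phi_j(X_j)\right]}{\operatorname{var}\theta(Y)},\tag{1.1}$$

$$e^{*2}=\inf_{\theta,\phi}e^2(\theta,\phi),\qquad \rho^{*2}=1-e^{*2}.\tag{1.2}$$

Thus $\rho^*$ is the supremum of the correlations between functions of $Y$ and additive functions of the predictors.

Breiman and Friedman (1985) introduced the method of alternating conditional expectations (ACE) to estimate $e^{*2}$ and transformations attaining it. Their theory assumes that no nontrivial additive relation holds exactly and that the conditional expectation operators between pairs of variables are compact. Their consistency theorem also holds the number of iterations fixed while the sample grows. Compactness is a real restriction. It fails, for example, if two continuous predictors coincide with positive probability.

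A single smooth needs no such assumptions. Stone (1977) showed that averaging over $M$ nearest neighbors is consistent for every square-integrable response if $M\to\infty$ and $M/N\to0$. We ask for the corresponding theorem for ACE, run to convergence on $N$ independent and identically distributed observations. The answer has three parts.

1. *Overlapping windows.* For a class of symmetric smooths that includes the twice-applied running mean, ACE needs no assumption on the distribution. Stone's condition is not enough, however. For every $p\ge2$, the necessary and sufficient condition is $M/N\to0$ and $\liminf M/\sqrt N>0$. With shorter spans, ACE can report an almost perfect fit when $\rho^*$ is almost zero.

2. *Categorical variables.* Here the obstacle applies to all procedures. Take a balanced binary response and predictors with $K$ levels. In the worst case, finding nearly optimal transformations takes order $K^3$ observations for two predictors and at least order $4^K$ for three. An unrestricted function of the predictors can be optimized with $O(K^2)$ and $O(K^3)$ observations, respectively. In this sense additivity makes the problem harder.

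3. *Histograms and regression splines.* These least squares smooths permit much less resolution than overlapping windows, as Table 1 shows.

*Table 1. Order of the Largest Resolution Giving Consistency for All Distributions*

| Smooth | Measure of resolution | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Running mean, applied twice | $N/M$ | $N^{1/2}$ | $N^{1/2}$ |
| Histogram | Number of bins | $N^{1/4}$ | $\log N$ |
| Regression spline | Number of knots | No growth rate works | No growth rate works |

NOTE: The last two rows concern equal intervals, a uniform response, and arbitrary predictors in the unit cube.

Section 2 describes the algorithm, Section 3 gives two examples that explain the rates, and Section 4 discusses the scope of the results. The remainder is technical. Section 5 treats overlapping windows, and Appendix A treats categorical variables, histograms, and splines.

The closest earlier work imposes regularity conditions on the distribution. Koyak (1990) proved consistency of sieve versions of ACE, and Burman (1991) obtained rates for splines. Work on additive regression commonly assumes a well-behaved design density (Stone 1985; Mammen et al. 1999; see also Ferrere et al. 2026). Fukumizu et al. (2007) proved consistency of kernel canonical correlation under compactness, with a penalty weight decreasing more slowly than $N^{-1/3}$. The analogous weight here is $(M/N)^2$, and its exact lower limit is of order $N^{-1}$. Mourtada et al. (2021) showed that distribution-free guarantees for general linear regression require predictors outside the linear class. Appendix A finds the cost of remaining inside the class for additive tables.

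Several tools are borrowed. The penalized least squares form of backfitting is due to Buja et al. (1989); see Buja (1990) for the eigenvalue problem of ACE. The bound on empirical norms in Section 5.3 uses a device of Rudelson (1999), applied to additive models by van de Geer (2014). Representing a two-way layout by a graph is standard (e.g., Jochmans and Weidner 2019), and three-way tables are known to have far more complicated linear structure (De Loera and Onn 2006). For large $p$ we use matrices constructed by Alon and Vu (1997).

## 2. THE ALGORITHM

Write $X_0=Y$. On the data, a function of $X_j$ is a vector $v$ of length $N$, listed in increasing order of $X_j$ with ties broken at random. Vectors belonging to different variables are combined observation by observation. Put

$$(u,v)_N=\frac1N\sum_r u_rv_r,\qquad \|v\|_N^2=(v,v)_N,\qquad \|\Delta v\|_N^2=\frac1N\sum_{r<N}(v_{r+1}-v_r)^2.$$

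*Definition 2.1.* Let $1\le M\le M'\le N$. An $N\times N$ matrix $S$ is a *local smooth with spans* $(M,M')$ if

1. $S$ is symmetric and non-negative definite, with non-negative elements and row sums one;
2. $S_{rs}=0$ whenever $|r-s|>M'$;
3. $M^2\|\Delta Sv\|_N^2\le4\,(v,(S-S^2)v)_N$ for all $v$.

Breiman and Friedman used condition 1 to obtain convergence of the iteration. Condition 2 bounds the amount of smoothing from above, and condition 3 bounds it from below.

The main example is the following. Reflect the data sequence at both ends, and let $A$ average each value with its $M$ neighbors on either side, where $M<N/2$. The *twice-applied running mean* $S=A^2$ is a nearest neighbor smooth with triangular weights. It has spans $(M,2M)$ by Proposition 5.1.

Let $S_0,\dots,S_p$ be local smooths for the $p+1$ variables. They may differ from one another and may depend on the data. Only the common bounds $M=M_N$ and $M'=M'_N$ are nonrandom.

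*ACE Run to Convergence*

> Draw $\theta$ from a density on the mean-zero vectors, and start each $\phi_j$ at zero.
>
> Repeat steps (a) and (b) until convergence.
>
> (a) Cycle over $j=1,\dots,p$ until convergence, replacing $\phi_j$ by $S_j(\theta-\sum_{i\ne j}\phi_i)$.
>
> (b) Compute $\lambda=\|S_0\sum_j\phi_j\|_N$, and replace $\theta$ by $\lambda^{-1}S_0\sum_j\phi_j$.

If $\lambda=0$, the algorithm stops and reports zero. The starting vector may be the centered response plus a small amount of noise. Denote the limits by $\hat\theta,\hat\phi_j,\hat\lambda$, and put $\hat e^2=\|\hat\theta-\sum_j\hat\phi_j\|_N^2$.

Each vector is extended to a step function. A new point receives the value at the nearest data point below it, or the first value if there is none. Then $e^2(\hat\theta,\hat\phi)$ is the criterion (1.1) for a new observation, with the sample held fixed.

*Definition 2.2.* ACE is *consistent* for a distribution if $\hat\lambda\to\rho^{*2}$ and, when $\rho^*>0$, both $\hat e^2$ and $e^2(\hat\theta,\hat\phi)$ tend to $e^{*2}$. All limits are in probability.

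For categorical variables, histograms, and regression splines, the smooths are orthogonal projections. The limit of ACE then minimizes the sample version of (1.1) over the corresponding spaces. We call such a minimizer *least squares ACE*.

## 3. EXAMPLES

This section is informal. Both examples reappear in the proofs.

First let $X_1$ be uniform on $1,\dots,H$, let $Y$ be an independent fair zero-one variable, and put $X_2=X_1+Y$. The additive fit is perfect. For any additive function, the difference between its means given $Y=1$ and $Y=0$ telescopes to $[\phi_2(H+1)-\phi_2(1)]/H$. A useful $\phi_2$ must therefore change by order $H$ from one end of the chain to the other.

Now add a rare level of $X_1$, of probability $w$, at which $Y=0$ and $X_2$ is equally likely to be $1$ or $H+1$. Every formerly useful fit makes an error of order $H$ in one of the two new cells. If $w$ is small but much larger than $H^{-2}$, then $\rho^*$ falls nearly to zero. A sample of size much less than $1/w$ contains neither cell.

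A smooth of span $M$ can follow the chain if $H$ is small compared with $N/M$. The rare level can remain hidden if $H$ is large compared with $\sqrt N$. Both are possible when $M$ is small compared with $\sqrt N$, and this is the source of the threshold.

With three predictors, differences can double along the chain. Consider the cells

$$(i,i,0),\qquad(i,0,i),\qquad(i+1,i,i),\qquad i=1,2,\dots,$$

and take $\phi_j(0)=0$. An additive function that vanishes on these cells has $\phi_2(i)=\phi_3(i)=-\phi_1(i)$, so $\phi_1(i+1)=2\phi_1(i)$. With $K$ levels, a cell of probability about $4^{-K}$ can now decide the value of $\rho^*$.

For a balanced binary response and three predictors with 30 levels each, Proposition A.3 shows that no procedure is reliable for all distributions with $3\times10^{13}$ observations. The table has only 27,000 predictor cells.

## 4. DISCUSSION

For local smooths the conclusion is favorable. The familiar spans of order $N^{2/3}$ or $N^{4/5}$ meet the condition. So do spans selected from the data, provided that they lie between $c\sqrt N$ and a nonrandom bound of order $o(N)$ and are held fixed during the iteration. The optimal transformations need not exist or be unique, and the predictors may be functionally related.

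Breiman and Friedman found little overfitting in their simulations. Theorem 5.1 gives a general bound: the expected amount by which $\hat\lambda$ exceeds $\rho^{*2}$ is $O(\sqrt N/M)$, uniformly over all distributions. The protection comes from the slight shrinkage that overlapping windows apply to every nonconstant function. A histogram reproduces its step functions exactly, however large they are, and so offers no such protection.

The lower bounds arise from large errors in rare cells. If the only aim is prediction, one can truncate the fitted sum and use standard distribution-free theory (Györfi et al. 2002). The truncated sum is no longer additive, however, and the lower bound for estimating $e^{*2}$ applies to all procedures.

Some cases remain outside the theory. We do not treat time series, controlled designs, the once-applied running mean, or the supersmoother. When $\rho^*=0$, the result for local smooths concerns $\hat\lambda$ only. For histograms we determine the order of the threshold but do not settle every sequence of exactly that order.

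## 5. CONSISTENCY WITH LOCAL SMOOTHS

### 5.1 Introduction

In this section $p$ is fixed, the smooths are local with spans $(M,M')$, and $C$ denotes constants depending only on $p$.

*Theorem 5.1.* For every distribution of $(Y,X_1,\dots,X_p)$ with $Y$ nonconstant:

(a) $E(\hat\lambda-\rho^{*2})_+\le C\sqrt N/M$.

(b) If $M'/N\to0$ and $\liminf M/\sqrt N>0$, then ACE is consistent.

*Theorem 5.2.* (a) Let $p\ge2$ and $\liminf M'/\sqrt N=0$. For each $\delta\in(0,1/2)$ there is a distribution with a density and with $\rho^{*2}\le2\delta$ for which $\hat\lambda\to1$ and $\hat e^2\to0$ in probability along a subsequence.

(b) If $\limsup M/N>0$, then ACE is inconsistent when $Y=X_1$.

*Corollary 5.1.* Let $p\ge2$ and $M'=O(M)$, as for the twice-applied running mean. Then ACE is consistent for every distribution if and only if $M/N\to0$ and $\liminf M/\sqrt N>0$.

To formalize the breaking of ties, let $F_j$ be the distribution function of $X_j$, and put

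$$U_j=F_j(X_j-)+V_j[F_j(X_j)-F_j(X_j-)],$$

with the $V_j$ uniform and independent of each other and of the data. Each $U_j$ is uniform on $[0,1]$ and determines $X_j$. The transformations are regarded as functions of the $U_j$.

This does not change $e^{*2}$. Indeed, let $\bar\theta,\bar\phi_j$ be the conditional means of $\theta,\phi_j$ given the original variables. The remainders are uncorrelated with each other and with all functions of those variables. Hence

$$\operatorname{var}\Big(\theta-\sum\phi_j\Big)\ge e^{*2}\operatorname{var}\bar\theta+\operatorname{var}(\theta-\bar\theta)\ge e^{*2}\operatorname{var}\theta.\tag{5.1}$$

Write $P$ for the distribution of $(U_0,\dots,U_p)$ and $\|\cdot\|$ for the norm of $L_2(P)$.

### 5.2 Characterization of the Limit

*Proposition 5.1.* The twice-applied running mean is a local smooth with spans $(M,2M)$.

*Proof.* The reflection is $v_{1-r}=v_r=v_{2N+1-r}$. Put $m=2M+1$. The vectors $\cos[(2r-1)x]$, for $x=\pi k/(2N)$ and $0\le k<N$, form an orthogonal basis. They are eigenvectors of $A$ with eigenvalues $a=\sin(mx)/(m\sin x)$, and of $\Delta^{\mathsf T}\Delta$ with eigenvalues $4\sin^2x$. Thus $A$ is symmetric, and conditions 1 and 2 follow.

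For condition 3 it suffices that $1-a^2\ge(M/m)^2\sin^2(mx)$. Pair $d$ with $m-d$ and use $\sin^2(dx)+\sin^2((m-d)x)\ge\frac12\sin^2(mx)$ to get

$$1-a^2=\frac4{m^2}\sum_{d=1}^{m-1}(m-d)\sin^2(dx)\ge\frac{\sin^2(mx)}{m^2}\sum_{d=1}^{m-1}\min(d,m-d).$$

The last sum is $M(M+1)$. ∎

For $u=S_jv$ in the range of $S_j$, define the penalty $J_j(u)=(v,(S_j-S_j^2)v)_N$. On an eigenspace of $S_j$ with eigenvalue $s>0$, it equals $(s^{-1}-1)\|u\|_N^2$. Working in an eigenbasis shows that $u=S_jv$ minimizes $\|v-u\|_N^2+J_j(u)$ over the range. The minimum is

$$(v,(I-S_j)v)_N=\frac1{2N}\sum_{r,s}(S_j)_{rs}(v_r-v_s)^2.\tag{5.2}$$

Condition 3 becomes

$$M^2\|\Delta u\|_N^2\le4J_j(u).\tag{5.3}$$

*Proposition 5.2.* For almost every starting vector the algorithm converges, and

$$1-\hat\lambda=\min\frac{\|\theta-\sum_1^p\phi_j\|_N^2+J_0(\theta)+\sum_1^pJ_j(\phi_j)}{\|\theta\|_N^2+J_0(\theta)}.\tag{5.4}$$

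The minimum is over mean-zero vectors in the ranges of the smooths with $\theta\ne0$, and is read as one if there is no such $\theta$. If $\hat\lambda>0$, then

$$\hat e^2\le1-\hat\lambda,\qquad J_0(\hat\theta)+\sum_1^pJ_j(\hat\phi_j)\le1/\hat\lambda.\tag{5.5}$$

*Proof.* The inner loop is block Gauss–Seidel minimization of $\|\theta-\sum\phi_j\|_N^2+\sum_1^pJ_j(\phi_j)$. By (5.3) this quadratic is strictly convex on mean-zero vectors, so the loop converges to its minimizer. As in any ridge regression, the fitted sum is $\hat P\theta$ for a symmetric non-negative definite matrix $\hat P$, and the minimum is $(\theta,(I-\hat P)\theta)_N$.

Put $W=S_0^{1/2}\hat PS_0^{1/2}$. Up to normalization, the $n$th outer iterate from $\theta_0$ is $S_0^{1/2}W^{n-1}S_0^{1/2}\hat P\theta_0$. If $W=0$, then $S_0\hat P=0$ and $\hat\lambda=0$. Otherwise $S_0^{1/2}\hat P\theta_0$ almost surely has a nonzero component in the leading eigenspace of $W$. The iterates then converge to a multiple of $S_0^{1/2}\psi$ for a leading eigenvector $\psi$, and $\hat\lambda$ is the leading eigenvalue.

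For $\psi$ in the range of $S_0$ and $\theta=S_0^{1/2}\psi$, we have $\|\psi\|_N^2=\|\theta\|_N^2+J_0(\theta)$. Rayleigh's principle therefore gives (5.4), with the minimum attained at the ACE solution when $\hat\lambda>0$. Since $\|\hat\theta\|_N=1$,

$$\hat e^2+\sum_1^pJ_j(\hat\phi_j)=1-\hat\lambda[1+J_0(\hat\theta)].$$

This implies (5.5). ∎

*Proposition 5.3.* For any vectors $v_0,\dots,v_p$, let $D=\sum_0^p(v_j,(I-S_j)v_j)_N$, and let $s$ be the sample standard deviation of $v_0$. If $s>\sqrt D$, then

$$\sqrt{1-\hat\lambda}\le\frac{\|v_0-\sum_1^pv_j\|_N+\sqrt{(p+2)D}}{s-\sqrt D}.$$

*Proof.* Center the vectors. This leaves $D$ and $s$ unchanged and does not increase the numerator. The vectors $u_j=S_jv_j$ satisfy $\sum\|v_j-u_j\|_N^2+\sum J_j(u_j)=D$. Insert them in (5.4) and use the triangle and Cauchy–Schwarz inequalities. ∎

### 5.3 A Uniform Law of Large Numbers

The individual $\hat\phi_j$ can be very large even though their sum is not. We need a law of large numbers that permits this cancellation.

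Let $\mathcal G$ consist of the functions $G(u)=\sum_0^pg_j(u_j)$ on $[0,1]^{p+1}$ with absolutely continuous components and $\sum_j\int g_j'^2\le1$. For $0<t\le1$ put

$$\mathcal G_t=\{G\in\mathcal G:\|G\|\le t\},\qquad b(t)=\sup_{G\in\mathcal G_t}\ \sup_{u\in\operatorname{supp}P}|G(u)|.$$

Each $G\in\mathcal G$ has oscillation at most $\sqrt{p+1}$. Thus $\mathcal G_1$ is uniformly bounded, and $b(t)\le C$. It is also equicontinuous. If $\|G_n\|\to0$, every uniform limit of a subsequence is continuous and zero almost surely, and so vanishes on the support of $P$. By the Arzelà–Ascoli theorem,

$$b(t)\to0\quad\text{as }t\to0,\text{ for every }P.\tag{5.6}$$

This fact is what allows $M$ to be exactly of order $\sqrt N$.

Let $\mathcal F_N$ consist of the sums $f=\sum_0^pf_j$ of step functions, extended from vectors as in Section 2, for which

$$M^2\sum_j\|\Delta f_j\|_N^2\le1,\qquad\|f\|_N\le1.$$

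Put $\zeta_N=\sup_{f\in\mathcal F_N}\big|\|f\|^2-\|f\|_N^2\big|$.

*Proposition 5.4.* For every $P$,

$$E\min(\zeta_N,1)\le C\,\frac{\sqrt{N\,b(M/N)}+N^{1/4}}M.$$

*Proof.* Put $t=M/N$ and

$$\eta=t^{-2}\sup_{G\in\mathcal G_t}\big|\|G\|_N^2-\|G\|^2\big|.$$

We first bound $E\eta$. The unit ball of the Sobolev space $W^{1,2}[0,1]$ can be covered by $\exp(C/\epsilon)$ balls of radius $\epsilon$ in the supremum norm (Birman and Solomjak 1967). The same is therefore true of $\mathcal G_1$.

For $G,G'\in\mathcal G_t$,

$$\|G^2-G'^2\|_N\le2t\sqrt{1+\eta}\ \sup_{\operatorname{supp}P}|G-G'|.$$

Symmetrize, and apply Dudley's entropy bound conditionally on the data (Ledoux and Talagrand 1991, chaps. 6 and 11). Since $0\in\mathcal G_t$, this gives

$$t^2E\eta\le\frac{Ct}{\sqrt N}\,E\sqrt{1+\eta}\int_0^{b(t)}\epsilon^{-1/2}d\epsilon.$$

With $x=\sqrt{Nb(t)}/M$, we get $E\eta\le Cx\sqrt{1+E\eta}$. Hence $E\min(\eta,1)\le Cx$. Rescaling a function with $\|G\|>t$ into $\mathcal G_t$ also shows that

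$$\big|\|G\|_N^2-\|G\|^2\big|\le\eta\max(t^2,\|G\|^2)\quad\text{for all }G\in\mathcal G.\tag{5.7}$$

Next we approximate $\mathcal F_N$ by multiples of $\mathcal G$. Divide $[0,1]$ into $n=\lceil N^{3/4}\rceil$ equal intervals. By the Chernoff bound, outside an event of probability $C/N$, no interval contains more than $2N/n$ observations of any one variable. Assume this.

For $f\in\mathcal F_N$, let $\omega_{ij}$ be the sum of the absolute jumps of $f_j$ in interval $i$. The Cauchy–Schwarz inequality gives

$$\sum_{i,j}\omega_{ij}^2\le\frac{2N}n\cdot\frac N{M^2}.$$

Let $g_j$ interpolate $f_j$ linearly between the endpoints of the intervals, and put $g=\sum g_j$. Then

$$\sum_j\int g_j'^2\le n\sum_{i,j}\omega_{ij}^2\le2/t^2.$$

On interval $i$ we have $|f_j-g_j|\le\omega_{ij}$, and each interval has true and empirical probability at most $2/n$. So both $\|f-g\|$ and $\|f-g\|_N$ are at most $r=CN^{1/4}/M$.

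Since $tg/\sqrt2\in\mathcal G$, (5.7) gives $\big|\|g\|_N^2-\|g\|^2\big|\le\eta\max(2,\|g\|^2)$. If $\eta\le1/2$ and $r\le1$, then $\|g\|_N\le2$, so $\|g\|^2\le8$ and $\zeta_N\le C(\eta+r)$. Otherwise $\min(\zeta_N,1)\le2(\eta+r)$ trivially. Taking expectations completes the proof. ∎

### 5.4 Sufficiency

*Proof of Theorem 5.1.* For (a), suppose that $\hat\lambda>0$ and $\zeta_N\le1$. Scale a minimizer in (5.4) so that the denominator is one. The numerator is then at most one. By (5.3), the functions $(\theta-\sum\phi_j)/2$, $\theta/2$, and $(\theta+1)/2$ belong to $\mathcal F_N$.

Comparing the last two gives $|E\theta|\le4\zeta_N$, and hence $\operatorname{var}\theta\ge\|\theta\|_N^2-20\zeta_N$. Therefore

$$
\begin{aligned}
1-\hat\lambda&\ge\Big\|\theta-\sum\phi_j\Big\|^2-4\zeta_N+J_0(\theta)\\
&\ge e^{*2}[\operatorname{var}\theta+J_0(\theta)]-4\zeta_N\ \ge\ e^{*2}-24\zeta_N.
\end{aligned}
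$$

In all cases, then,

$$(\hat\lambda-\rho^{*2})_+\le24\min(\zeta_N,1).\tag{5.8}$$

Proposition 5.4 proves (a).

For (b), condition 3 remains true when $M$ is decreased, so take $M=c\sqrt N$. By (5.6) and Proposition 5.4, $\zeta_N\to0$ in probability. Thus $\hat\lambda\le\rho^{*2}+o_P(1)$.

Given $\epsilon>0$, choose Lipschitz functions $g_j(U_j)$ with $\operatorname{var}g_0=1$ and $\|g_0-\sum_1^pg_j\|^2\le e^{*2}+\epsilon$. Let $v_j$ be their vectors of data values. By the Glivenko–Cantelli theorem, order statistics at most $M'=o(N)$ ranks apart are uniformly close. So $D\to0$ by (5.2). Proposition 5.3 and the law of large numbers give $1-\hat\lambda\le e^{*2}+\epsilon+o_P(1)$. Hence $\hat\lambda\to\rho^{*2}$.

If $\rho^*>0$, the penalties in (5.5) are bounded by $2/\rho^{*2}$ with probability tending to one. Fixed positive multiples of $\hat\theta-\sum\hat\phi_j$, $\hat\theta$, and $\hat\theta+1$ then lie in $\mathcal F_N$. It follows that $\operatorname{var}\hat\theta\to1$ and

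$$e^{*2}\le e^2(\hat\theta,\hat\phi)\le\hat e^2+o_P(1)\le1-\hat\lambda+o_P(1)=e^{*2}+o_P(1).\qquad∎$$

The inner loop alone is ordinary backfitting, and the same argument applies to it.

*Corollary 5.2.* Let $EY^2<\infty$, and let the spans satisfy the conditions of Theorem 5.1(b). Let $\hat f$ be the sample mean of $Y$ plus the limiting sum from the inner loop applied to the centered response. Then $\|Y-\hat f\|$ tends in probability to the infimum of $\|Y-f\|$ over additive $f$ with square-integrable components.

*Proof.* Call the infimum $d$. Smoothing Lipschitz trial functions, as above, shows that the minimum of the inner quadratic is at most $d^2+o_P(1)$. Thus the penalties are bounded, and $\|Y-\hat f\|_N\le d+o_P(1)$.

Choose a Lipschitz $g$ with $\|Y-g(U_0)\|\le\epsilon$. Its step version $\tilde g$ converges uniformly to $g$. With $M=c\sqrt N$, the quantity $M^2\|\Delta\tilde g\|_N^2$ is at most a constant times the largest spacing, and so tends to zero. Proposition 5.4, applied to a multiple of $\tilde g-\hat f$, gives $\|Y-\hat f\|\le d+2\epsilon+o_P(1)$. ∎

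### 5.5 Necessity

*Proof of Theorem 5.2.* For (a), choose $N_1<N_2<\cdots$ so that $M'\le8^{-k}\sqrt N$ at $N=N_k$, and $N_1\ge4/\delta^2$. Put

$$H_k=\lceil k\sqrt{N_k}\rceil,\qquad w_k=\frac1{\delta H_k^2}\le\frac1{2H_k}.$$

Take disjoint blocks of consecutive integers, with the levels of block $k$ labeled $0,\dots,H_k$. Give block $k$ the arcs $(i,i+1)$ for $0\le i<H_k$, each with probability $(1-w_k)/H_k$, and a closing arc $(H_k,0)$ with probability $w_k$. Generate an observation as follows.

1. Choose block $k$ with probability $2^{-k}$, then an arc in it and a fair sign $\sigma$.
2. Put $Y=\sigma k$. Let $(X_1,X_2)$ be the arc if $\sigma=1$ and its reverse if $\sigma=-1$.
3. Independently, with probability $1-\delta$, reset $Y$ to zero and $X_2$ to $X_1$.

Add independent uniform $(0,1)$ noise to each variable, and take any further predictors to be independent uniforms. The resulting distribution has a density. By the argument for (5.1), we may compute $\rho^*$ from the three discrete variables.

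*The population fit is poor.* The distribution is invariant under $(Y,X_1,X_2)\mapsto(-Y,X_2,X_1)$. Even and odd functions under this map are orthogonal, so they can be treated separately.

An even mean-zero additive function has the form $f=\psi(X_1)+\psi(X_2)$ with $E\psi=0$. Since $X_1$ is independent of the event $\{Y=0\}$, every even $\theta$ satisfies

$$|E\theta f|=2\,|E[\theta(Y)\psi(X_1);Y\ne0]|\le2\sqrt\delta\,\|\theta\|\,\|\psi\|.$$

The event $\{Y=0\}$ alone gives $\|f\|\ge2\sqrt{1-\delta}\,\|\psi\|$. So the squared correlation is at most $\delta/(1-\delta)\le2\delta$.

An odd additive function has the form $f=\chi(X_2)-\chi(X_1)$. Let $E_k$ denote expectation given $|Y|=k$, and let $a$ be the increment of $\chi$ along the closing arc of block $k$. The other increments sum to $-a$. Hence

$$(E_k\sigma f)^2=a^2\Big(w_k-\frac{1-w_k}{H_k}\Big)^2\le\frac{a^2}{H_k^2}=\delta w_ka^2\le\delta E_kf^2.$$

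An odd $\theta$ vanishes at zero and is a multiple of $\sigma$ on each event $\{|Y|=k\}$. Summing over $k$ by the Cauchy–Schwarz inequality gives $|E\theta f|\le\sqrt\delta\,\|\theta\|\,\|f\|$. Thus $\rho^{*2}\le2\delta$.

*The sample fit is nearly perfect.* Take $N=N_k$ and $H=H_k$. Let $v(x)$ be the label of $x$ within block $k$, extended by $0$ to the left of the block and by $H$ to its right. Use the trial vectors

$$v_0=\operatorname{sign}(Y)\,I(|Y|=k),\qquad v_1=-v(X_1),\qquad v_2=v(X_2),$$

computed from the discrete variables, and $v_j=0$ for $j>2$. Then $v_0=v_1+v_2$ at every observation, unless the sample contains the closing arc of block $k$ without a reset. This has probability at most $N\delta w_k\le k^{-2}$.

For $X_1$ and for $X_2$, each level of block $k$ has expected count at least

$$\frac{N2^{-k}}{4H}\ge\frac{\sqrt N}{k2^{k+3}}.$$

Since $\sqrt N\ge8^kM'$, this exceeds both $2M'$ and $N^{1/4}$ for large $k$. By the Chernoff bound, all these counts are at least $M'$ with probability tending to one.

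On that event, entries of $v_1$ or $v_2$ within $M'$ ranks of each other differ by at most one. For each vector, at most $2M'H$ entries have a different entry that close. By (5.2), each contributes at most $M'H/N\le2k8^{-k}$ to $D$. The vector $v_0$ has at most four jumps and contributes $O(M'/N)$.

Finally, $s^2/(\delta2^{-k})\to1$ in probability, so $D/s^2\to0$. Proposition 5.3 gives $\hat\lambda\to1$, and (5.5) gives $\hat e^2\to0$.

For (b), every mean-zero vector satisfies

$$\|\Delta\theta\|_N^2\ge4\sin^2\Big(\frac{\pi}{2N}\Big)\|\theta\|_N^2\ge\frac4{N^2}\|\theta\|_N^2.$$

By (5.3) and (5.4), $1-\hat\lambda\ge M^2/(N^2+M^2)$. But $\rho^*=1$ when $Y=X_1$. ∎

## APPENDIX A: CATEGORICAL VARIABLES, HISTOGRAMS, AND SPLINES

### A.1 Introduction

Let each predictor have $K\ge3$ levels, and let $Y$ be uniform on $1,\dots,L$, where $2\le L\le K$. The joint distribution is otherwise arbitrary. Fix $0<\epsilon\le1/4$. Let $N^*$ be the least positive sample size at which some procedure, possibly randomized, returns transformations with

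$$e^2(\hat\theta,\hat\phi)\le e^{*2}+\epsilon$$

with probability at least $3/4$ under every such distribution.

*Theorem A.1.* There are positive constants $c,C$, depending only on $\epsilon$, for which the following hold.

(a) If $p=1$, then $N^*\le CLK$.

(b) If $p=2$, then $cLK^3\le N^*\le CLK^3$.

(c) If $p\ge3$, then $cL(p-1)^{2K-4}\le N^*\le CL(pK)^3p^{pK}$. Moreover, $\log(N^*/L)\sim pK\log p$ as $p$ and $K$ both tend to infinity.

Least squares ACE, extended to unobserved cells as in Section A.2, attains the upper bounds. The lower bounds in (c) also apply to estimating $e^{*2}$ to within $1/10$ with probability $3/4$.

Regarding all the predictors as one variable with $K^p$ levels, part (a) gives the bound $CLK^p$ for the unrestricted problem mentioned in Section 1.

Now let $\mathcal U$ be the class of distributions with $Y$ uniform on $[0,1]$ and predictors in $[0,1]^p$. Divide each axis into $K=K_N\to\infty$ equal intervals.

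*Theorem A.2.* Fix $p\ge2$.

(a) Suppose that $p=2$ and $K=o(N^{1/4})$, or that $p\ge3$ and $\limsup K/\log N<1/(p\log p)$. For least squares ACE over step functions, $\hat e^2$ and $e^2(\hat\theta,\hat\phi)$ tend in probability to $e^{*2}$ for every distribution in $\mathcal U$.

(b) Suppose that $p=2$ and $\limsup K/N^{1/4}=\infty$, or that $p\ge3$ and $\limsup K/\log N=\infty$. Then there are distributions in $\mathcal U$, with $\rho^*$ arbitrarily small, for which this estimate has $\hat e^2\to0$ in probability along a subsequence.

(c) For least squares ACE over splines of any fixed degree at least one, the conclusion of (b) holds for every sequence $K_N\to\infty$.

### A.2 Upper Bounds

A *cell* is a combination of predictor levels. The additive functions on the cells form a space of dimension $d=p(K-1)+1$. Call a set of cells *independent* if additive functions can take arbitrary values on it, and a *basis* if it also has $d$ members.

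For each basis $c_1,\dots,c_d$ and each cell $c$, there are unique coefficients such that $f(c)=\sum z_if(c_i)$ for all additive $f$. Let $\Gamma$ be the largest possible value of $\sum|z_i|$.

The observed cells may fail to determine the fitted sum everywhere. In that case, add a minimal set of cells that makes it determined, and set the fit to zero on them. This does not alter the fit at the observed cells.

*Proposition A.1.* Every weighted least squares additive fit to $\theta(Y)$, completed in this way, is bounded in absolute value by $\Gamma\max|\theta|$. Further,

$$\Gamma=1\ \ (p=1),\qquad\Gamma\le2K\ \ (p=2),\qquad\Gamma\le d\,p^{d/2}\ \ (p\ge3).$$

*Proof.* Give each added cell response zero and any positive weight. The completed fit then solves a weighted least squares problem of full rank. By Jacobi's formula, such a solution is a convex combination of the functions that interpolate the responses on bases contained in the data (Ben-Tal and Teboulle 1990). Each of these is bounded by $\Gamma\max|\theta|$.

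The case $p=1$ is immediate. For $p=2$, cells are edges of the complete bipartite graph on $2K$ vertices, and bases are spanning trees. The value $f(c)$ is an alternating sum along the tree path joining the ends of $c$.

In general, retain $d$ independent columns of the zero-one design matrix. Each row has at most $p$ ones. By Cramer's rule, $z_i$ is a ratio of determinants. The numerator is at most $p^{d/2}$ in absolute value by Hadamard's inequality, and the denominator is a nonzero integer. ∎

*Proposition A.2.* For least squares ACE, both $\hat e^2$ and $e^2(\hat\theta,\hat\phi)$ are within $\epsilon$ of $e^{*2}$, except with probability at most $C\epsilon^{-1}(LpK\Gamma^2/N)^{1/2}$. Here $C$ is an absolute constant.

*Proof.* Except with probability $Le^{-N/(8L)}\le8LK/N$, every response level has sample frequency at least $1/(2L)$. Assume this. Standardize $\hat\theta$ in the sample and an optimal $\theta^*$ in the population. Both are bounded by $\sqrt{2L}$. Let $\hat f$ and $f^*$ be their respective completed fits.

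By Proposition A.1, the six functions

$$\hat\theta,\quad\hat\theta+1,\quad\hat\theta-\hat f,\quad\theta^*,\quad\theta^*+1,\quad\theta^*-f^*$$

are bounded by $B=(1+\Gamma)\sqrt{2L}$. They lie in a fixed linear space of dimension at most $2pK$. Let $\eta$ be the supremum of $\big|\|g\|_N^2-\|g\|^2\big|$ over members of this space with $|g|\le B$ and $\|g\|\le1$.

Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, theorem 4.12), followed by expansion in an orthonormal basis, give

$$E\eta\le8B\sqrt{2pK/N}.$$

By rescaling, the discrepancy is at most $\eta\max(1,\|g\|^2)$ for every member bounded by $B$. Each of the six functions has either sample or population norm at most $\sqrt2$. So for $\eta\le1/2$ its two squared norms differ by at most $4\eta$.

For $\eta$ below an absolute constant, the sample and population versions of (1.1) therefore satisfy

$$e^{*2}\le e^2(\hat\theta,\hat\phi)\le\hat e^2+C\eta\le e^{*2}+2C\eta.$$

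The last step compares the sample minimum with its value at $(\theta^*,f^*)$. Markov's inequality finishes the proof. ∎

The upper bounds in Theorem A.1 follow. For Theorem A.2(a), take $L=K$. The hypotheses give $K^2\Gamma^2/N\to0$. The optimal value for the binned distribution tends to $e^{*2}$, because continuous functions are dense in each marginal $L_2$ space and are uniformly approximated by the step functions. This proves Theorem A.2(a).

### A.3 Lower Bounds

The two examples of Section 3 have a common structure.

*Definition A.1.* A *lever with $H$ links* consists of independent cells $c_i$, coefficients $z_i$ not all zero, and pairs of cells $(a_j^0,a_j^1)$, $1\le j\le H$, with two properties.

1. For every additive $f$ and every $j$, the difference $f(a_j^1)-f(a_j^0)$ equals $\ell(f)=\sum_iz_if(c_i)$.
2. The cells of each pair share a *private level* of some predictor, which occurs in no $c_i$ and in no other pair.

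Constant functions show that $\sum z_i=0$. The *gain* $Z$ is the sum of the positive $z_i$, so $Z\ge\max|z_i|$. Define probability distributions on the cells by $\pi^\pm(c_i)=\max(\pm z_i,0)/Z$. If $\mu^\pm$ are the corresponding means of $f$, then

$$\mu^+-\mu^-=\ell(f)/Z.\tag{A.1}$$

*Proposition A.3.* If the table contains a lever with $H$ links and $LZ^2\ge1024$, then $N^*>HLZ^2/4096$. Estimating $e^{*2}$ to within $1/10$ with probability $3/4$ requires $N\ge LZ^2/1024$.

*Proof.* Put $w=512/(LZ^2)\le1/2$. Under $P_0$, let the predictors have distribution $\pi^+$ when $Y=1$ and $\pi^-$ for every other value of $Y$. For $\xi\in\{0,1\}^H$, obtain $P_\xi$ by replacing $\pi^-$ with

$$(1-w)\pi^-+w\cdot\text{uniform}\{a_1^{\xi_1},\dots,a_H^{\xi_H}\}.$$

The indicator of $Y=1$ is additive on the support of each of these distributions. To see this, interpolate on the $c_i$ and then adjust the private levels. So $e^{*2}=0$ for all of them.

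Fix $\theta$ with variance one and an additive $f$. If $\operatorname{var}_0(\theta-f)>1/2$, then $\operatorname{var}_\xi(\theta-f)>1/4$ for every $\xi$, since $P_\xi\ge P_0/2$. Otherwise

$$\operatorname{cov}_0(\theta,f)\ge1-2^{-1/2}>1/4.$$

By (A.1), $E_0(f\mid Y)$ has standard deviation at most $|\ell(f)|/(Z\sqrt L)$. Hence in this second case

$$\ell(f)^2\ge LZ^2/16.\tag{A.2}$$

Conditioning on $Y$, and using $P(Y\ne1)\ge1/2$, gives

$$\operatorname{var}_\xi(\theta-f)\ge\frac12\operatorname{var}_\xi(f\mid Y\ne1)\ge\frac w{4H}\sum_j[f(a_j^{\xi_j})-\mu^-]^2.\tag{A.3}$$

Call link $j$ bad if $|f(a_j^{\xi_j})-\mu^-|\ge|\ell(f)|/2$. At least one value of $\xi_j$ makes it bad. If at least $H/4$ links are bad, (A.2) and (A.3) give $\operatorname{var}_\xi(\theta-f)\ge wLZ^2/1024=1/2$.

Now draw $\xi$ uniformly, and let $N\le H/(8w)$. By Markov's inequality, with probability at least $3/4$ at least half the links are absent from the sample. Given the sample and the output of the procedure, the bits of the absent links are independent and fair. With conditional probability at least $1/2$, at least half of those links are bad. The procedure therefore fails with probability at least $3/8$ on average, and hence for some $\xi$. This proves the first assertion.

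For the second, define $P'$ by spreading the mass $w$ uniformly over all $2H$ link cells. At least half of them are at distance $|\ell(f)|/2$ or more from $\mu^-$, so the same inequalities give $e^{*2}(P')\ge1/4$. The laws of the sample under $P_0$ and $P'$ are within $Nw$ in total variation. Distinguishing them with probability $3/4$ requires $Nw\ge1/2$. ∎

To complete the proof of Theorem A.1, we construct levers. For $p=2$, let $H=\lfloor K/2\rfloor$. Take the cells $(i,i+1)$ with coefficient $1$ and $(i,i)$ with coefficient $-1$, for $1\le i\le H$. They form a path and are independent. Here $\ell(f)=\phi_2(H+1)-\phi_2(1)$ and $Z=H$. The links are

$$a_j^0=(H+j,1),\qquad a_j^1=(H+j,H+1).$$

Proposition A.3 gives (b).

For $p\ge3$, label the levels $0,\dots,K-1$ and put $n=p-1$. Choose an invertible zero-one $n\times n$ matrix $A$ and zero-one vectors $\alpha,\beta$. In the following list of cells, every predictor not mentioned is at level zero.

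1. Take the zero cell, and a starting cell with $X_p=1$.
2. For $1\le t\le K-2$ and each row $r$ of $A$, take the cell with $X_j=tA_{rj}$ for $j\le n$ and $X_p=t\beta_r$.
3. For $1\le t\le K-2$, take the cell with $X_j=t\alpha_j$ for $j\le n$ and $X_p=t+1$.

Write $x_t=(\phi_j(t)-\phi_j(0))_{j\le n}$ and $y_t=\phi_p(t)-\phi_p(0)$. After subtraction of the value at the zero cell, the values of $f$ on these cells are

$$y_1,\qquad Ax_t+\beta y_t,\qquad\alpha^{\mathsf T}x_t+y_{t+1}.$$

Arbitrary values can be matched by solving in turn for $y_1,x_1,y_2,\dots,y_{K-1}$. So the cells are independent. In the resulting expression for $\ell(f)=y_{K-1}$, the starting cell has coefficient $(\alpha^{\mathsf T}A^{-1}\beta)^{K-2}$.

Level $K-1$ of $X_1$ is still unused. The two cells with $X_1=K-1$ and $X_p=0$ or $K-1$ provide one link. Thus we have a lever with

$$Z\ge|\alpha^{\mathsf T}A^{-1}\beta|^{K-2}.$$

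Taking $A=I$ and $\alpha=\beta=(1,\dots,1)$ gives $Z\ge(p-1)^{K-2}$, and hence the first lower bound in (c).

Alon and Vu (1997) proved that there are invertible zero-one $n\times n$ matrices whose inverses have an entry of magnitude $n^{(1/2+o(1))n}$. Choose such an $A$, with coordinate vectors $\alpha,\beta$ selecting that entry. Then $\log Z^2\ge(1-o(1))pK\log p$ as $p,K\to\infty$, which matches the upper bound.

In the cases where $LZ^2<1024$, the lower bounds hold after decreasing $c$. ∎

### A.4 Failure of Histograms and Splines for a Fixed Distribution

It remains to prove Theorem A.2(b) and (c). We place infinitely many levers in one distribution.

Fix $0<\delta<1$. For each $k\ge1$, take a lever of gain $Z_k\ge1$ whose levels are points of $I_k=(2^{-k},2^{1-k})$. Take also an interval $B_k\subset I_k$ of length $\beta_k\le\delta4^{-k}$. Put

$$w_k=\frac{2^k\beta_k}{\delta Z_k^2}\le\frac1{2Z_k^2}.$$

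When $Y\in B_k$, draw the predictors from $\pi_k^+$. When $Y$ lies in no $B_k$, choose $k$ with probability $2^{-k}$ and draw from the mixture

$$(1-w_k)\pi_k^-+w_k\cdot\text{uniform}\{\text{all link cells of lever }k\}.$$

*Proposition A.4.* This distribution has $\rho^{*2}\le16\delta$.

*Proof.* For additive $f$, let $\mu$ be its mean given that $Y$ lies in no $B_k$. That event has probability at least $1/2$. If $V_k$ is the mean of $(f-\mu)^2$ under the $k$th mixture, then

$$\operatorname{var}f\ge\frac12\sum_k2^{-k}V_k,\qquad V_k\ge\frac14\big[(\mu_k^--\mu)^2+w_k\ell_k(f)^2\big].$$

By (A.1),

$$
\begin{aligned}
\operatorname{var}E(f\mid Y)&\le\sum_k2\beta_k\big[(\mu_k^--\mu)^2+\ell_k(f)^2/Z_k^2\big]\\
&\le8\delta\sum_k2^{-k}V_k\ \le\ 16\delta\operatorname{var}f.\qquad∎
\end{aligned}
$$

We now choose lever $k$ to defeat the estimate at a large sample size $N=N_k$. In each case we exhibit transformations whose sample criterion tends to zero. This suffices, since least squares ACE minimizes that criterion. The trial predictor functions vanish outside $I_k$, so their sum vanishes on every other lever.

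*Histograms.* Put $K_0=\min(K,\lfloor\sqrt N\rfloor)$. By hypothesis, $N_k$ can be chosen to make $K_0/N^{1/4}$ (for $p=2$) or $K_0/\log N$ (for $p\ge3$) as large as we please in terms of $k$ and $\delta$. Use the lever of Section A.3 with $K'=\lfloor2^{-k-1}K_0\rfloor$ levels, placed in distinct bins inside $I_k$.

Let $B_k$ be a union of adjacent bins with $1/K_0\le\beta_k\le2/K_0$, and let $\theta$ be its indicator. Since $N\beta_k\to\infty$, the sample variance of $\theta$ is $\beta_k(1+o_P(1))$. Choose $f$ equal to one where $z_i>0$ and zero on the other $c_i$. Then $f=\theta$ at every observation outside the links of lever $k$, and $\ell_k(f)=Z_k$.

For $p\ge3$, we can arrange that $Z_k\ge2^{K'-2}\ge N$. The link is then observed with probability at most $Nw_k\le1/N$. So $\hat e^2=0$ with probability tending to one.

For $p=2$, we have $Z_k=H=\lfloor K'/2\rfloor$, and each link has probability at most $q=\beta_k/(\delta H^3)$. Use its private level to fit the first observation in each link exactly. Each later observation in that link has squared residual at most $H^2$. The expected total number of later observations is at most $H(Nq)^2$. So the expected mean squared residual, divided by $\beta_k$, is at most

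$$\frac{H^3Nq^2}{\beta_k}=\frac{N\beta_k}{\delta^2H^3}=O\Big(\frac{8^kN}{\delta^2K_0^4}\Big).$$

This can be made less than $1/k$. Thus $\hat e^2\to0$ in probability, proving (b).

*Splines.* Take any predictors beyond the second to be constant. Fix $B_k$ of length $\beta_k=\delta4^{-k}$. Choose $N=N_k$ so large that three conditions hold.

1. $N\beta_k\ge k$.
2. Some spline $\theta$ satisfies $\|\theta-I(Y\in B_k)\|^2\le\beta_k/k$.
3. Every linear function on a central knot interval of $I_k$ extends to a spline vanishing outside $I_k$.

The last condition holds for large $K$ because B-splines reproduce linear functions and have supports covering a bounded number of knot intervals.

Use the two-predictor lever with $H=N$. For both predictors, place level $i$ at $x_0+i\tau$, with $\tau$ small enough that all levels lie in the central knot interval. The function $(X_2-X_1)/\tau$ there extends to a sum of splines. This sum equals $I(Y\in B_k)$ at every observation outside the links of lever $k$.

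A link is observed with probability at most $Nw_k\le1/N$. By conditions 1 and 2, the sample criterion at these transformations tends to zero in probability. This proves (c). ∎
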